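# Graphon Hawkes Processes: A Short Proof of Consistency by Bounded Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baars, Laeven and Mandjes recently obtained a non-asymptotic error bound for a lasso-type estimator of a Hawkes process on a continuous spatial domain. We give a short, elementary proof of this consistency theorem, with the same rate and probability and under fewer assumptions. The process is a union of independent clusters, so bounded statistics concentrate by McDiarmid's argument. The Gram matrix dominates its restriction to time windows holding at most one event, and that restriction is both bounded and nondegenerate. No coupling, mixing coefficient or covariance condition is needed. We also show by example that the accompanying support recovery theorem requires an additional condition, and prove it under such a condition.

## 1. Introduction

In data on neuronal spikes, infections or earthquakes, an event at one location can provoke later events elsewhere. The graphon Hawkes process of [2] describes this mechanism through the conditional intensity density

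$$\lambda(t,x)=\nu(x)+\int_{(0,t)\times\mathscr X}W(x,y)h(t-s)\,N(\mathrm ds,\mathrm dy).\tag{1}$$

Baars, Laeven and Mandjes [1] estimate $(\nu,W,h)$ from an observation on $[0,T]$ by penalized least squares, using $M$ spatial and $H$ temporal basis functions. Their main consistency result, [1, Theorem 2], bounds the squared error of the fitted intensity by an approximation term plus a multiple of $M^2H\log(T)^2/T$.

The reduction of such a bound to two estimates, one on a Gram matrix and one on a martingale score, is standard. For Hawkes processes it was developed in [13] and [8], as was the truncation of local event counts that we use below. The expensive part is the Gram matrix. Following [4, 5], the proof in [1] constructs a coupling, bounds its first- and second-order discrepancies by induction, deduces weak dependence, and invokes the Bernstein inequality of [12]. It then expands the mean Gram matrix under a positivity assumption on the covariance density. For finitely many components, concentration has also been obtained by coupling with independent blocks [8] and by renewal theory [6]; see [7] for a recent treatment by coupling.

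We replace these arguments by two observations.

* Grouped by the time of their root, the clusters of $N$ are exactly independent. If one extra event changes a statistic by at most $L$, then one extra cluster changes it by at most $L$ times the cluster size, however the clusters overlap in time.
* For a lower bound on the Gram matrix, we may discard every time whose memory window holds two or more events. What remains has bounded differences, and its mean is bounded below by the contributions of empty windows and childless immigrants.

Both have antecedents. Bounded-difference inequalities with unbounded increments are due to Kontorovich [10] and Maurer and Pontil [11]; we prove the case we need. Stretches of the path with at most one event are used in [14] to separate baseline from interaction, and [8] bounds the mean Gram matrix by comparison with a Poisson process. Exponential moments are derived from the branching structure in [8] as well. Our contribution is the short proof that results from combining these ideas.

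Section 2 gives the setting, and Section 3 states the consistency theorem. Section 4 treats support recovery, [1, Theorem 3]. Section 5 concludes.

**Conventions.** We write $[k]=\{1,\dots,k\}$. The positive constants $c,C,c_i,q,q_i$ do not depend on $T$, $M$ or $H$, and $c,C$ may change from line to line. In proofs we take $T$ large; enlarging the constant in a probability bound $1-q/T$ covers the remaining $T$.

**Appendices.** The entire proof of consistency is in Appendix A. Appendix B contains the proofs for Section 4.

## 2. Setup and main assumptions

Let $\mathscr X$ be a measurable subset of a Euclidean space, with Lebesgue measure $\mu$. The process $N$ starts from the empty history and has intensity (1), with $\nu,W,h\geq0$. Define the operator $T_{\rm hom}$ on $L^1(\mathscr X)$ by $T_{\rm hom}f=\|h\|_{L^1}\int W(\cdot,y)f(y)\,\mathrm dy$.

**Assumption 1.** The spectral radius of $T_{\rm hom}$ is less than $1$, and $\mu(\mathscr X)<\infty$. The functions $\nu,W,h$ are bounded, $\inf\nu>0$, and $h$ vanishes outside $[0,b]$.

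**Assumption 2.** The sequence $(\varphi_k)$ is orthonormal in $L^2(\mathscr X)$, with $\max_{k\in[M]}\sup_x\varphi_k(x)^2\leq CM$. The sequence $(\chi_m)$ is orthogonal, uniformly bounded and supported in $[0,b]$, with common $L^1$-norm $\mathfrak h_1>0$.

Let $I=\{0\}\cup([M]\times[H])$, and define $\Psi(t)\in\mathbb R^I$ by

$$\Psi_0(t)=1,\qquad\Psi_{l,m}(t)=\int_{(0,t)\times\mathscr X}\varphi_l(y)\chi_m(t-s)\,N(\mathrm ds,\mathrm dy).$$

A parameter $\theta=(\alpha,\beta,\gamma)\in\mathbb R^M\times\mathbb R^{M\times M}\times\mathbb R^H$ is *admissible* if $\|\gamma\|_1=1$. Its coefficient array $\theta^\otimes\in\mathbb R^{[M]\times I}$ has rows $\theta_k^\otimes=(\alpha_k,(\beta_{k,l}\gamma_m)_{l,m})$, and its intensity is

$$\lambda_\theta(t,x)=\sum_{k\in[M]}\varphi_k(x)\,\Psi(t)^\top\theta^\otimes_k.$$

Space-time integrals without a stated domain run over $(0,T)\times\mathscr X$. Put $\langle f,g\rangle_T=T^{-1}\int fg\,\mathrm dt\,\mathrm dx$, with associated norm $\|\cdot\|_T$. The estimator $\hat\theta$ of [1] is any minimizer, over admissible $\theta$, of

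$$\mathcal C(\theta)=-\frac1T\int\lambda_\theta\,\mathrm dN+\frac12\|\lambda_\theta\|_T^2+\eta\|\beta\otimes\gamma\|_1.$$

**Assumption 3.** For some $d\geq2$ there is an admissible $\tilde\theta=\tilde\theta(T)$ such that $\|\lambda_{\tilde\theta}-\lambda\|_T^2\leq CM^{-2d}H^{-d}$ with probability at least $1-q_1T\exp(-q_2T^{1/5})$.

With $\mathrm d\bar N=\mathrm dN-\lambda\,\mathrm dt\,\mathrm dx$, the Gram matrix and the score are

$$G=\frac1T\int_0^T\Psi(t)\Psi(t)^\top\mathrm dt,\qquad Z_{k,n}=\frac1T\int\varphi_k(x)\Psi_n(t)\,\bar N(\mathrm dt,\mathrm dx),\quad k\in[M],\ n\in I.$$

Completing the square gives

$$\mathcal C(\theta)=\tfrac12\|\lambda_\theta-\lambda\|_T^2-\langle Z,\theta^\otimes\rangle+\eta\|\beta\otimes\gamma\|_1-\tfrac12\|\lambda\|_T^2.\tag{2}$$

If the coefficient arrays of $\theta$ and $\theta'$ differ by $\Delta$, orthonormality of $(\varphi_k)$ gives

$$\|\lambda_\theta-\lambda_{\theta'}\|_T^2=\sum_{k\in[M]}\Delta_k^\top G\Delta_k.\tag{3}$$

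Norms of arrays are always entrywise.

Besides basic properties of Poisson processes, we use two classical facts.

*Cluster representation* ([9]; for the present setting, [2, Section 2]). Immigrants arrive as a Poisson process with intensity $\nu(y)\,\mathrm ds\,\mathrm dy$. Each event $(s,y)$ independently has a Poisson process of children with intensity $W(x,y)h(t-s)\,\mathrm dt\,\mathrm dx$. An immigrant and its descendants form a cluster. The clusters form a Poisson process, and $N$ is their union.

*Martingale identities* ([3, Chapter VIII]). Let $g$ be predictable. Then $\mathbb E(\int g\,\mathrm d\bar N)^2=\mathbb E\int g^2\lambda$ whenever the right-hand side is finite. If $g$ is bounded, then $\mathbb E\exp(\int g\,\mathrm dN-\int(e^g-1)\lambda)\leq1$. Since $e^z-1-z\leq z^2$ for $|z|\leq1$, it follows that

$$\mathbb E\exp\Big(\int g\,\mathrm d\bar N-\int g^2\lambda\,\mathrm dt\,\mathrm dx\Big)\leq1\qquad\text{if }|g|\leq1.\tag{4}$$

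## 3. Consistency

The dependence in the Gram matrix is handled by the following inequality.

**Theorem 1 (Bounded differences).** *Grant Assumption 1, and let $T\geq b$. Let $F$ be a bounded measurable function of finite point patterns in $[0,T)\times\mathscr X$ that changes by at most $L$ when a point is added. Then, for a constant $c$ depending only on the model,*

$$\mathbb P\big(|F(N)-\mathbb EF(N)|>\varepsilon LT\big)\leq2e^{-c\varepsilon^2T},\qquad0\leq\varepsilon\leq1.$$

It leads to the estimates we need on $G$ and $Z$.

**Proposition 1.** *Grant Assumptions 1–2, and let $M^2H\log(T)/\sqrt T\to0$. There are constants $\sigma,C,q>0$ such that, with probability at least $1-q/T$,*

$$\sigma_{\min}(G)\geq\sigma,\qquad\max_{n\in I}G_{n,n}\leq C,\qquad\|Z\|_\infty\leq C\frac{\log T}{\sqrt T}.\tag{5}$$

Here $\sigma_{\min}$ denotes the smallest eigenvalue. The main theorem is a deterministic consequence of (5).

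**Theorem 2 (Consistency).** *Grant Assumptions 1–2, let $M^2H\log(T)/\sqrt T\to0$, and put $\eta=c_1\log(T)/\sqrt T$ for any fixed $c_1>0$. With probability at least $1-q/T$, a minimizer $\hat\theta$ exists and every minimizer satisfies*

$$\|\lambda_{\hat\theta}-\lambda\|_T\leq\inf_{\theta\text{ admissible}}\|\lambda_\theta-\lambda\|_T+C\log(T)\sqrt{\frac{M^2H}T}.\tag{6}$$

*If Assumption 3 also holds, then with probability at least $1-q_1T\exp(-q_2T^{1/5})-q/T$,*

$$\frac1T\int_{(0,T)\times\mathscr X}(\lambda_{\hat\theta}-\lambda)^2\,\mathrm dt\,\mathrm dx\leq c_2M^{-2d}H^{-d}+c_3\frac{\log(T)^2M^2H}T.\tag{7}$$

**Remark 1.** The bound (7) is the conclusion of [1, Theorem 2], and all our hypotheses are among those made there. We do not need the following further hypotheses of [1]:

* the growth condition $MH=o(T^{2/5})$;
* the *row-sum condition* $\sup_x\|h\|_{L^1}\int W(x,y)\,\mathrm dy<1$;
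* the *covariance condition* that the off-diagonal covariance density $C^{(0)}$ of $N$ is a positive semidefinite kernel.

The last is a real restriction. It fails when one region excites another without being excited itself, since $C^{(0)}$ then has a zero diagonal block beside a nonzero off-diagonal block.

**Remark 2.** In [1], a martingale inequality is applied to the integrand $\lambda_{\hat\theta}-\lambda_{\tilde\theta}$, which depends on the whole sample and so is not predictable. Bounding the fixed coordinates $Z_{k,n}$, as in [8], avoids this difficulty.

## 4. Sparseness structure recovery

Let $\mathcal E=\{(k,l)\in[M]^2:\langle W,\varphi_k\otimes\varphi_l\rangle\neq0\}$, $\mathcal S=|\mathcal E|$, and $\hat{\mathcal E}=\{(k,l):\hat\beta_{k,l}\neq0\}$. Put

$$\iota=\max_{(k,l)\notin\mathcal E,\ m\in[H]}\Big(G_{(l,m),0}^2+\sum_{l':(k,l')\in\mathcal E}\ \sum_{m'\in[H]}G_{(l,m),(l',m')}^2\Big)^{1/2}.$$

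The support, minimal signal and irrepresentable conditions of [1] read as follows.

**Assumption 4.** The matrix $\tilde\beta$ vanishes outside $\mathcal E$, and both $\min_{\mathcal E}|\tilde\beta_{k,l}|$ and $\max_m|\tilde\gamma_m|$ are bounded away from zero. For some constant $c_*$, we have $\mathcal SH\iota\leq c_*$ with probability at least $1-q_1T\exp(-q_2T^{1/5})$.

Theorem 3 of [1] supposes Assumptions 1–4 with $d>2$, the three conditions in Remark 1, $M\to\infty$, and

$$M^2H\log(T)/\sqrt T\to0,\qquad\sqrt T/(M^d\log T)=O(1).\tag{8}$$

It asserts that $\hat{\mathcal E}=\mathcal E$ with high probability for a suitable $c_1$. When $\mathcal SH$ is bounded, however, Assumption 4 asks only that $\iota$ be bounded. As in linear regression [15], this is not enough.

**Proposition 2.** *There is a model satisfying all hypotheses of [1, Theorem 3] in which $\mathbb P(\hat{\mathcal E}=\mathcal E)\to0$ for every choice of $c_1>0$ in $\eta=c_1\log(T)/\sqrt T$.*

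Step 3A of the proof in [1] takes $\eta$ large compared with an error bound that itself grows with $\eta$. One extra inequality restores the conclusion.

**Theorem 3 (Sparseness structure recovery).** *Grant Assumptions 1–4 and (8). Let $\sigma$ be as in (5), and let $\eta=c_1\log(T)/\sqrt T$ with $c_1$ sufficiently large. For suitable $q_1,q_2,q_3$, with probability at least $1-q_1T\exp(-q_2T^{1/5})-q_3/T$, every minimizer satisfies $\mathcal E\subset\hat{\mathcal E}$. On the same event, $\hat{\mathcal E}=\mathcal E$ provided that*

$$6c_*\leq\sigma\sqrt{\mathcal SH}.\tag{9}$$

In particular, the conclusion of [1, Theorem 3] holds whenever $\mathcal SH\to\infty$.

## 5. Concluding remarks

Consistency needs little information about the dependence structure of $N$: an exponential moment for the cluster size, and a positive rate of childless immigrants. Two limitations should be noted.

* The argument uses the cluster representation, so it does not cover the inhibitory models of [4].
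* We neither use nor reprove the second-order concentration inequality in [1, Theorem 1], which serves there as a tool for the two main theorems.

## Appendix A: Concentration and the proof of consistency

Call $[t-b,t)\times\mathscr X$ the *window* at time $t$. Let $K(t)$ be the number of events in it, and let $R(t)\geq K(t)$ be the total size of the clusters that meet it. Assumptions 1–2 give

$$\lambda(t,x)\leq C(1+K(t)),\qquad|\Psi_n(t)|\leq C\sqrt M\,(1+K(t)).\tag{10}$$

### Bounded differences

**Lemma 1.** *Grant Assumption 1. There is $a>0$ such that $\sup_t\mathbb Ee^{aR(t)}<\infty$. Consequently, for $T\geq b$ and $r>0$,*

$$\mathbb P\Big(\sup_{t\leq T}K(t)>r\Big)\leq CTe^{-ar/2}.\tag{11}$$

*Proof.* Let $Af(y)=\|h\|_{L^1}\int f(x)W(x,y)\,\mathrm dx$ be the adjoint of $T_{\rm hom}$. Then

$$A^{n+1}1(y)=\|h\|_{L^1}\,\|T_{\rm hom}^nW(\cdot,y)\|_{L^1}\leq C\|T_{\rm hom}^n\|.$$

By Gelfand's formula, $v=\sum_{n\geq0}A^n1$ is therefore bounded, say $1\leq v\leq V$, and $Av=v-1$. Put $a=1/(8V^2)$.

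Let $S_y$ be the size of a cluster rooted at location $y$, let $S_{y,n}$ count its first $n$ generations, and put $u_n(y)=\log\mathbb Ee^{2aS_{y,n}}$. Then $u_0=0$, and the exponential formula for Poisson processes gives $u_{n+1}=2a+A(e^{u_n}-1)$. If $u_n\leq4av$, then $u_n\leq1$, and so

$$u_{n+1}\leq2a+A(4av+16a^2v^2)\leq2a+4a(v-1)+16a^2V^2=4av.$$

By induction and monotone convergence, $\mathbb Ee^{2aS_y}\leq e$ for all $y$.

Each child is born within time $b$ of its parent. Hence a cluster of size $S$ can meet the window at $t$ only if its root time lies in $[t-bS,t)$. The exponential formula, now applied to the clusters, gives

$$\log\mathbb Ee^{aR(t)}\leq\int_{\mathscr X}\nu(y)\,\mathbb E\big[bS_y(e^{aS_y}-1)\big]\,\mathrm dy\leq C.$$

Every window is covered by two consecutive windows at multiples of $b$. Markov's inequality and a union bound thus give (11). ∎

*Proof of Theorem 1.* Take $L=1$. For $j\leq\lceil T/b\rceil$, let $N_j$ be the union of the clusters rooted during $[(j-1)b,jb)$. The $N_j$ are independent, they determine $F=F(N)$, and $|N_j|\leq R(jb)$.

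Replacing $N_j$ by an independent copy $N_j'$ changes $F$ by at most $|N_j|+|N_j'|$. The martingale differences $D_j=\mathbb E[F\mid N_1,\dots,N_j]-\mathbb E[F\mid N_1,\dots,N_{j-1}]$ therefore satisfy

$$|D_j|\leq Y_j:=|N_j|+\mathbb E|N_j|,$$

and $Y_j$ is independent of $N_1,\dots,N_{j-1}$. By Lemma 1 and the inequality $e^z\leq1+z+z^2e^{|z|}$, for $|s|\leq a/2$ we have

$$\mathbb E[e^{sD_j}\mid N_1,\dots,N_{j-1}]\leq1+s^2\,\mathbb E[Y_j^2e^{aY_j/2}]\leq e^{Cs^2}.$$

Thus $\mathbb Ee^{s(F-\mathbb EF)}\leq e^{C_0s^2T}$, where we may take $C_0\geq1/a$. Apply Markov's inequality with $s=\pm\varepsilon/(2C_0)$. ∎

### A single window

**Lemma 2.** *Grant Assumptions 1–2. Then*

1. *$\mathbb E\big[(u^\top\Psi(t))^2\,\mathbf 1\{K(t)\leq1\}\big]\geq c\|u\|_2^2$ for all $t\geq b$ and $u\in\mathbb R^I$;*
2. *$\mathbb E\Psi_n(t)^2\leq C$ for all $t\geq0$ and $n\in I$.*

*Proof.* For part 1, put $\xi(s,y)=\sum_{l,m}u_{l,m}\varphi_l(y)\chi_m(s)$, and let $\|\cdot\|$ be the norm of $L^2([0,b]\times\mathscr X)$. The clusters meeting the window form a Poisson process of total mass $\Lambda\leq\mathbb EK(t)\leq C$. Consider two disjoint events.

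* There is no such cluster. This has probability $e^{-\Lambda}$, and then $u^\top\Psi(t)=u_0$.
* There is exactly one, and it consists of a childless immigrant at $(t-s,y)$. This has density $e^{-\Lambda}\nu(y)e^{-A1(y)}\geq c$ in $(s,y)\in(0,b]\times\mathscr X$, and then $u^\top\Psi(t)=u_0+\xi(s,y)$.

The expectation is therefore at least $c(u_0^2+\|u_0+\xi\|^2)$. By Cauchy–Schwarz, $\|\chi_m\|_{L^2}^2\geq\mathfrak h_1^2/b$. Orthogonality then gives

$$\frac{\mathfrak h_1^2}b\sum_{l,m}u_{l,m}^2\leq\|\xi\|^2\leq2\|u_0+\xi\|^2+2b\mu(\mathscr X)u_0^2,$$

which proves part 1.

Part 2 is trivial for $n=0$. For $n=(l,m)$, write $\Psi_n(t)=\int g\,\mathrm d\bar N+\int g\lambda$, with $g(s,y)=\varphi_l(y)\chi_m(t-s)$ and all integrals over the part of the window where $s>0$. We have $\int g^2\leq C$, and $\mathbb E\lambda(s,y)^2\leq C$ by (10) and Lemma 1. The isometry and Cauchy–Schwarz give

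$$\mathbb E\Psi_n(t)^2\leq2\int g^2\,\mathbb E\lambda+2\Big(\int g^2\Big)\Big(\int\mathbb E\lambda^2\Big)\leq C.\qquad∎$$

### The Gram matrix, the score and the error bound

*Proof of Proposition 1.* The growth condition gives $M\leq T^{1/4}$, $|I|^2\leq T$ and $2M|I|\leq T$ for large $T$.

*Step 1: Truncation.* For $r\geq1$, define

$$G^{(r)}=\frac1T\int_0^T\Psi(t)\Psi(t)^\top\,\mathbf 1\{K(t)\leq r\}\,\mathrm dt.$$

By (10), each entry of the integrand is bounded by $CMr^2$, whatever the point pattern. Adding a point at time $s$ affects the integrand only on $(s,s+b]$. Theorem 1 thus applies to each entry of $TG^{(r)}$ with $L=CMr^2$.

Put $B=(4/a)\log T$, and take $\varepsilon$ to be a large multiple of $\sqrt{\log(T)/T}$. By a union bound and (11), with probability at least $1-C/T$,

$$\sup_{t\leq T}K(t)\leq B,\qquad\|G^{(r)}-\mathbb EG^{(r)}\|_\infty\leq CMr^2\sqrt{\frac{\log T}T}\quad\text{for }r\in\{1,B\}.\tag{12}$$

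*Step 2: The Gram matrix.* The matrix $G-G^{(1)}$ is positive semidefinite, and the operator norm of an $I\times I$ matrix is at most $|I|$ times its largest absolute entry. On the event (12), part 1 of Lemma 2 therefore gives

$$\sigma_{\min}(G)\geq\sigma_{\min}(G^{(1)})\geq c\Big(1-\frac bT\Big)-CM^2H\sqrt{\frac{\log T}T}\geq\frac c2=:\sigma.$$

On the same event, part 2 gives $G_{n,n}=G^{(B)}_{n,n}\leq C+CMB^2\sqrt{\log(T)/T}$, which is bounded.

*Step 3: The score.* The functions

$$g(t,x)=\pm T^{-1/2}\varphi_k(x)\Psi_n(t)\,\mathbf 1\{K(t)\leq B\}$$

are predictable. By (10), they satisfy $|g|\leq CMB/\sqrt T\leq1$ and $\int g^2\lambda\leq CB\,G^{(B)}_{n,n}$. By (4) and Markov's inequality, each of the $2M|I|$ inequalities

$$\int g\,\mathrm d\bar N\leq CB\,G^{(B)}_{n,n}+2\log T$$

fails with probability at most $T^{-2}$. On the event (12), the left-hand side equals $\pm\sqrt T\,Z_{k,n}$, and the right-hand side is at most $C\log T$ by Step 2. ∎

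*Proof of Theorem 2.* Work on the event (5). By (3), $\mathcal C$ is coercive on the closed set of admissible parameters, so a minimizer exists.

For admissible $\theta$, put $\Delta=\hat\theta^\otimes-\theta^\otimes$, $\delta=\|\lambda_\theta-\lambda\|_T$ and $\hat\delta=\|\lambda_{\hat\theta}-\lambda\|_T$. The array $\Delta$ has at most $2M^2H$ entries, and (3) gives $\sqrt\sigma\|\Delta\|_2\leq\hat\delta+\delta$. From $\mathcal C(\hat\theta)\leq\mathcal C(\theta)$ and (2),

$$\hat\delta^2-\delta^2\leq2(\|Z\|_\infty+\eta)\|\Delta\|_1\leq2(\|Z\|_\infty+\eta)\sqrt{2M^2H/\sigma}\;(\hat\delta+\delta).$$

Hence $\hat\delta\leq\delta+2(\|Z\|_\infty+\eta)\sqrt{2M^2H/\sigma}$, which yields (6). Taking $\theta=\tilde\theta$ and squaring gives (7). ∎

## Appendix B: Proofs for Section 4

*Proof of Theorem 3.* Work on the intersection of (5) with the events in Assumptions 3–4. We compare $\hat\theta$ with two admissible competitors.

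*Step 1: Centering.* Put $\tilde\zeta_{k,n}=Z_{k,n}+\langle\varphi_k\Psi_n,\lambda-\lambda_{\tilde\theta}\rangle_T$. By Cauchy–Schwarz, (5) and (8), we have $\|\tilde\zeta\|_\infty\leq C\log(T)/\sqrt T$, with $C$ independent of $c_1$.

Obtain $\theta^\circ$ from $\tilde\theta$ by adding $\tilde\zeta_{k,0}$ to each $\tilde\alpha_k$. With $\Delta=\theta^\otimes-(\theta^\circ)^\otimes$, equations (2)–(3) give

$$\mathcal C(\theta)=\text{const}+\frac12\sum_k\Delta_k^\top G\Delta_k-\langle\zeta,\Delta\rangle+\eta\|\beta\otimes\gamma\|_1,\qquad\zeta_{k,n}=\tilde\zeta_{k,n}-G_{n,0}\tilde\zeta_{k,0}.$$

Here $\zeta_{k,0}=0$, and $\|\zeta\|_\infty\leq\eta/2$ for large $c_1$.

*Step 2: No omissions.* Take $\theta=\hat\theta$. Let $\Delta_{\mathcal E}$ and $w$ be the parts of $\Delta$ on $\mathcal E\times[H]$ and $\mathcal E^{\mathsf c}\times[H]$, respectively. From $\mathcal C(\hat\theta)\leq\mathcal C(\theta^\circ)$,

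$$\frac\sigma2\|\Delta\|_2^2\leq\frac{3\eta}2\|\Delta_{\mathcal E}\|_1-\frac\eta2\|w\|_1\leq\frac{3\eta}2\sqrt{\mathcal SH}\,\|\Delta\|_2.$$

Thus $\|\Delta\|_2\leq3\eta\sqrt{\mathcal SH}/\sigma$, which tends to zero by (8). The signal bounds in Assumption 4 give $\mathcal E\subset\hat{\mathcal E}$.

*Step 3: No false selections.* Under (9), Step 2 gives $\iota\|\Delta\|_2\leq\eta/2$. Obtain $\theta'$ from $\hat\theta$ by setting $\hat\beta$ to zero outside $\mathcal E$. Then

$$\begin{aligned}0\geq\mathcal C(\hat\theta)-\mathcal C(\theta')&=\sum_k\Big(\tfrac12w_k^\top Gw_k+w_k^\top G(\Delta_k-w_k)\Big)-\langle\zeta,w\rangle+\eta\|w\|_1\\&\geq\frac\sigma2\|w\|_2^2+\Big(\frac\eta2-\iota\|\Delta\|_2\Big)\|w\|_1.\end{aligned}$$

Hence $w=0$. Since $\hat\gamma\neq0$, this means $\hat{\mathcal E}\subset\mathcal E$. ∎

*Proof of Proposition 2.* We construct a model in which an inactive regressor equals twice an active one, up to uncorrelated noise.

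*Step 1: The model.* Let $\mathscr X=[0,1]$ and $\varphi_1=1$. Let $\varphi_2$ equal $3$ on $[0,1/10)$ and $-1/3$ on $[1/10,1]$. Complete these to a uniformly bounded orthonormal basis with the nonconstant cosine functions of the two subintervals. For a small $\epsilon>0$, put

$$\nu=\varphi_1+2\varphi_2,\qquad W(x,y)=\nu(x),\qquad h(t)=\epsilon(1-t)^2\,\mathbf 1_{[0,1]}(t).$$

The function $\nu$ is a probability density with values $7$ and $1/3$, and $\int\varphi_2\nu=2$. The event times form a univariate Hawkes process $N^0$ with intensity $\lambda^0(t)=1+\sum_{t_i<t}h(t-t_i)$. The locations $x_i$ are i.i.d. with density $\nu$, independently of the times.

Take $b=2$ and $\chi_1=h$, and let $\chi_2,\chi_3,\dots$ be the Walsh functions on $[1,2]$ multiplied by $\|h\|_{L^1}$. Choose $H=1$, $M=\lceil T^{1/6}\rceil$ and $d=3$. The true parameter $\tilde\theta$ has no approximation error, and $\mathcal E=\{(1,1),(2,1)\}$. For $\epsilon<3/7$, every hypothesis is immediate except the bound on $\iota$ and the covariance condition.

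*Step 2: The bound on $\iota$.* As the basis is bounded, $|\Psi_n|\leq C(1+K)$, and so $\iota\leq CT^{-1}\int_0^T(1+K(t))^2\,\mathrm dt$. Put $r=T^{1/5}$. The statistic $\int_0^T(1+\min\{K(t),r\})^2\,\mathrm dt$ has mean at most $CT$. Apply Theorem 1 to it with $L=Cr$ and $\varepsilon=1/r$. Together with (11), this gives $\iota\leq C$ outside an event of probability at most $CT\exp(-cT^{1/5})$.

*Step 3: The covariance condition.* Integrating out the independent locations reduces this condition to

$$\operatorname{Var}\Big(\int g\,\mathrm dN^0\Big)\geq\int g^2\bar\lambda\,\mathrm dt\tag{13}$$

for compactly supported $g\in L^2(\mathbb R_+)$, with integrals over $\mathbb R_+$. Here $\bar\lambda(t)=\mathbb E\lambda^0(t)=1+\sum_{n\geq1}\int_0^th^{*n}$, which is nondecreasing.

The Neumann series gives a compactly supported $u\in L^2(\mathbb R_+)$ with $g(s)=u(s)-\int_0^1h(r)u(s+r)\,\mathrm dr$. By Fubini's theorem,

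$$\int g\,\mathrm dN^0=\int u\,(\mathrm dN^0-\lambda^0\,\mathrm dt)+\int u\,\mathrm dt,$$

so the variance in (13) equals $\int u^2\bar\lambda\,\mathrm dt$.

The Fourier transform of $h$ satisfies, with absolute constants,

$$\operatorname{Re}\hat h(\omega)=\frac{2\epsilon(\omega-\sin\omega)}{\omega^3}\geq\frac{c\epsilon}{1+\omega^2},\qquad|\hat h(\omega)|^2\leq\frac{C\epsilon^2}{1+\omega^2}.$$

Hence $|1-\hat h|\leq1$ for small $\epsilon$. The restriction of $g$ to $[s,\infty)$ depends only on $u\mathbf 1_{[s,\infty)}$, so Plancherel's theorem gives $\int_s^\infty g^2\leq\int_s^\infty u^2$ for every $s\geq0$. Since $\bar\lambda$ is a positive mixture of the indicators $\mathbf 1_{[s,\infty)}$, (13) follows.

*Step 4: Failure of recovery.* Abbreviate the index $(l,1)$ to $l$. We have

$$\Psi_2(t)-2\Psi_1(t)=\sum_{t_i<t}(\varphi_2(x_i)-2)\,h(t-t_i).$$

Given the times, the factors $\varphi_2(x_i)-2$ are bounded, independent and centered, while $\Psi_0$ and $\Psi_1$ are fixed. For $n\in\{0,1\}$, it follows that

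$$\mathbb E(G_{2,n}-2G_{1,n})^2\leq\frac C{T^2}\,\mathbb E\sum_{t_i<T}\Big(\int_{t_i}^Th(t-t_i)\Psi_n(t)\,\mathrm dt\Big)^2\leq\frac C{T^2}\,\mathbb E\int_0^T(1+K(t))^3\,\mathrm dt\leq\frac CT.\tag{14}$$

The isometry likewise gives $\mathbb EZ_{1,n}^2\leq C/T$, so $Z_{1,n}=o_{\mathbb P}(\eta)$ for $n\in\{0,1,2\}$.

As $H=1$, minimizing $\mathcal C$ is an ordinary lasso problem in $\theta^\otimes$. On the event $\{\hat{\mathcal E}=\mathcal E\}$, the vector $\delta=\hat\theta_1^\otimes-\tilde\theta_1^\otimes$ is supported on $\{0,1\}$, and the optimality conditions give

$$(G\delta)_0=Z_{1,0},\qquad|(G\delta)_1-Z_{1,1}|=\eta,\qquad|(G\delta)_2-Z_{1,2}|\leq\eta.$$

On this event, the first two conditions and the bound $\delta^\top G\delta\geq\sigma\|\delta\|_2^2$ from (5) give $\|\delta\|_2=O_{\mathbb P}(\eta)$. By (14), $(G\delta)_2=2(G\delta)_1+o_{\mathbb P}(\eta)$. The second and third conditions then require $2\eta+o_{\mathbb P}(\eta)\leq\eta$. Therefore $\mathbb P(\hat{\mathcal E}=\mathcal E)\to0$. ∎

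## References

[1] J. R. Baars, R. J. A. Laeven and M. R. H. Mandjes (2026). Graphon Hawkes processes: sparse estimation and network recovery. arXiv:2610.16677.

[2] J. Baars, R. J. A. Laeven and M. Mandjes (2024). Spatiotemporal Hawkes processes with a graphon-induced connectivity structure. arXiv:2409.16903.

[3] P. Brémaud (1981). *Point Processes and Queues: Martingale Dynamics.* Springer.

[4] B. Cai, J. Zhang and Y. Guan (2024). Latent network structure learning from high-dimensional multivariate point processes. *J. Amer. Statist. Assoc.* 119. arXiv:2004.03569.

[5] S. Chen, A. Shojaie, E. Shea-Brown and D. Witten (2017). The multivariate Hawkes process in high dimensions: beyond mutual excitation. arXiv:1707.04928.

[6] M. Costa, C. Graham, L. Marsalle and V. C. Tran (2020). Renewal in Hawkes processes with self-excitation and inhibition. *Adv. Appl. Probab.* 52. arXiv:1801.04645.

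[7] L. Davis and C. Kresin (2026). Optimal estimating equations for compact-memory Hawkes processes. arXiv:2606.22730.

[8] N. R. Hansen, P. Reynaud-Bouret and V. Rivoirard (2015). Lasso and probabilistic inequalities for multivariate point processes. *Bernoulli* 21, 83–143.

[9] A. G. Hawkes and D. Oakes (1974). A cluster process representation of a self-exciting process. *J. Appl. Probab.* 11, 493–503.

[10] A. Kontorovich (2014). Concentration in unbounded metric spaces and algorithmic stability. *Proc. ICML*, 28–36.

[11] A. Maurer and M. Pontil (2021). Some Hoeffding- and Bernstein-type concentration inequalities. arXiv:2102.06304.

[12] F. Merlevède, M. Peligrad and E. Rio (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probab. Theory Related Fields* 151, 435–474.

[13] P. Reynaud-Bouret and S. Schbath (2010). Adaptive estimation for Hawkes processes; application to genome analysis. *Ann. Statist.* 38, 2781–2822.

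[14] D. Sulem, V. Rivoirard and J. Rousseau (2024). Bayesian estimation of nonlinear Hawkes processes. *Bernoulli* 30.

[15] P. Zhao and B. Yu (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* 7, 2541–2563.
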